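\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bA}{\mathbf{A}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bchi}{\bm{\chi}}\newcommand{\bPhi}{\bm{\Phi}}
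\newcommand{\bom}{\bm{\omega}}\newcommand{\bze}{\bm{\zeta}}

\begin{document}
\title{Decision Learning over Multi-Task Networks\\ with Imperfect Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a multi-task network must infer from their data which neighbors to cooperate with. For the two decision algorithms of Marano and Sayed, the steady-state status is known to be asymptotically Gaussian as the step-size $\mu$ vanishes, provided that this inference is never wrong. This paper removes that assumption. When the observation models are at distance of order $\alpha$, the Gaussian law is shown to hold for the actual algorithms if, and only if, $\alpha^2/\mu\to\infty$. When $\alpha$ is of order $\sqrt\mu$, clustering errors persist, and we find the limit law that takes its place. It is a backward stochastic integral of a product of random consensus matrices, with an additional drift accumulated on the boundaries where links switch. The result covers every fixed topology and gives the exact limiting error probability of every agent, including those on cluster borders. An example proves that cooperation can be strictly worse than isolation for such agents.
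\end{abstract}

\begin{IEEEkeywords}
Distributed detection, multi-task networks, diffusion schemes, clustering errors, weak convergence, local time.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{ooperation} in a multi-task network brings a benefit and a risk. Averaging with neighbors that observe the same state of nature reduces noise, while averaging with the others introduces bias. An adaptive agent has to tell the two kinds apart from about $1/\mu$ recent observations, where $\mu$ is its step-size, and it will sometimes fail.

Marano and Sayed~\cite{MS} designed two algorithms for this setting, one for informed agents (IA) and one for partially informed agents (PIA). Their main result~\cite[Th.~1]{MS} is a Gaussian limit for the steady-state status, derived with the estimated clusters replaced by the true ones. They report that the resulting predictions can fail on cluster borders, and leave open both the analysis of border agents and the search for sharper approximations. This paper characterizes the status of the algorithms as they are actually run.

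\subsection{Related Work}

For a fixed combination matrix, Gaussian limits and error exponents of adaptive decision networks are available in~\cite{MattaIT,MattaSIPN,ASL}, and recent exact asymptotics for long observation records in~\cite{Carp}. Random matrices are treated in~\cite{Bajovic,Morral}, for networks that seek a single consensus. Non-Gaussian limits caused by a growing network with fixed weights are found in~\cite{LiLeiWu}. The closest works on clustering errors are~\cite{ZhaoSayed,Khawatmi}. They address estimation with fixed, distinct models and show that the probability of misclassifying a link vanishes exponentially as $\mu\to0$. To our knowledge, no limit law has been obtained when that probability stays positive. In statistics, model selection is known to distort Gaussian limits under local alternatives~\cite{Leeb}. Here the selection is repeated at each iteration and feeds a recursion.

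Several tools are borrowed. The splitting of a sum into a backward integral and a covariation follows the idea of~\cite{FPS}. The information bound in Lemma~\ref{lem:back} is the easy half of a dimension formula for self-similar measures~\cite{FengHu}. The smoothing in Lemma~\ref{lem:llt} goes back to~\cite{Stone}. Approximations of local time by sums appear in~\cite{Jacod}, and limits with independently marked excursions in, e.g.,~\cite{Hajri}.

\subsection{Contribution and Organization}

Section~\ref{sec:model} describes the algorithms. Section~\ref{sec:far} bounds the effect of clustering errors and finds the exact range of separations over which the law of~\cite[Th.~1]{MS} is valid. Section~\ref{sec:near} contains the main result, the limit law at the critical separation. Two examples are worked out in Sec.~\ref{sec:ex}, and Sec.~\ref{sec:end} concludes. The longer proofs are in the appendices.

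\subsection{Notation}

Random quantities are in boldface. Probability mass functions (PMFs) are row vectors, $\one$ is the all-ones column, and $y_k$ is row $k$ of an $S\times M$ matrix $y$. The Euclidean (Frobenius) norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a positive PMF $p$ we set $\langle u,v\rangle_p=\sum_a u(a)v(a)/p(a)$, with norm $\|\cdot\|_p$. The space of $S\times M$ matrices with zero row sums is $\cV$. Convergence in distribution is written $\Rightarrow$. The positive constants $C,c$ do not depend on $\mu\in(0,1/2]$ and may change from line to line.

\section{Agent Network: Diffusion with Estimated Clusters}
\label{sec:model}

\subsection{Problem Formulation}

There are $S\ge2$ agents on an undirected graph with at least one link. Agent $k$ observes independent and identically distributed (IID) letters from $\{1,\dots,M\}$, $M\geq2$, independently of the other agents. Its PMF $q_k$ has entries at least $q_{\min}>0$, and agents with the same PMF form a cluster. Row $k$ of the $S\times M$ matrix $\bd(i)$ is the indicator vector of the letter seen by agent $k$ at time $i$, so that $\E\bd(i)=q$. Both algorithms of~\cite{MS} take the form
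\begin{subequations}\label{eq:alg}
\begin{align}
\bz(i)&=(1-\mu)\bz(i-1)+\mu\,\bd(i),\label{eq:z}\\
\bw(i)&=A_{G(\bz(i-1))}\big[(1-\mu)\bw(i-1)+\mu\,\bd(i)\big].
\end{align}
\end{subequations}
The row $\bw_k(i)$ is the \emph{status} of agent $k$, and $G(z)$ is the subgraph of active links, chosen as follows.
\begin{itemize}
\item \emph{IA.} Distinct positive PMFs $p_1,\dots,p_H$, $H\ge2$, are given. The local decision of agent $k$ is $\arg\max_h\langle z_k,\log p_h\rangle$, with ties broken in a fixed order. A link is active when its ends make the same local decision. The final decision is $\arg\max_h\langle \bw_k,\log p_h\rangle$. (These $H$ linear functions of $\bw_k$ form the status used in~\cite{MS}.)
\item \emph{PIA.} The link $\{k,\ell\}$ is active when $\|z_k-z_\ell\|<\delta$. Agent $k$ raises an alarm when the Kullback-Leibler divergence $D(\bw_k\|p_0)$ from the null PMF exceeds $\gamma$.
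\end{itemize}
For each subgraph $G$, the matrix $A_G$ is any right-stochastic matrix that is positive exactly on the diagonal and on the links of $G$. This includes the rule~\cite[Eq.~(19)]{MS}, which we call \emph{uniform}: agent $k$ keeps a weight $a_k\in(0,1)$ and divides the rest equally among its active neighbors, or keeps all the weight if it has none. The powers of $A_G$ converge geometrically to a matrix $P_G$.

Within the affine space $q+\cV$, the configuration can change only on finitely many closed sets, called \emph{faces}. For IA, a face is the set where two given hypotheses both attain the maximum for a given agent. For PIA, it is the set $\|z_k-z_\ell\|=\delta$ for a given link. A \emph{switch} occurs at time $j$ if a local decision (IA) or a link (PIA) differs between $\bz(j-1)$ and $\bz(j)$. We label it by the corresponding face, taking the first in a fixed order if there are several.

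Extend the data to all integer times and define
\[
\bz(j)=\mu\sum_{i\le j}(1-\mu)^{j-i}\bd(i),\qquad \bA_j=A_{G(\bz(j))},\qquad \bU_j=\bA_{-1}\bA_{-2}\cdots\bA_j,\quad \bU_0=I.
\]
By Lemma~\ref{lem:ss} in Appendix~\ref{app:aux}, from any initial condition the iterates~\eqref{eq:alg} converge in distribution, as $i\to\infty$, to
\begin{equation}\label{eq:ss}
\bz=\bz(0),\qquad \bw=\mu\sum_{j\le0}(1-\mu)^{|j|}\,\bU_j\bA_{j-1}\bd(j).
\end{equation}
From now on $\bz(j)$ and $\bw(j)$ denote the stationary versions. Letting $\mu\to0$ in~\eqref{eq:ss} is the double limit of~\cite{MS}.

\subsection{Challenges}

Fix a reference PMF $p$ and set
\[
\bZ^\mu(j)=\frac{\bz(j)-\one p}{\sqrt\mu},\qquad \bW^\mu(j)=\frac{\bw(j)-\one p}{\sqrt\mu},\qquad \bxi(j)=\sqrt\mu\,(\bd(j)-\one p).
\]
With $\bW^\mu=\bW^\mu(0)$, formula~\eqref{eq:ss} becomes
\begin{equation}\label{eq:split}
\bW^\mu=\sum_{j\le0}(1-\mu)^{|j|}\bU_j\bA_j\,\bxi(j)+\sum_{j\le0}(1-\mu)^{|j|}\bU_j(\bA_{j-1}-\bA_j)\,\bxi(j).
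\end{equation}
With perfect clustering the second sum vanishes and the first has independent terms. In the actual algorithm, the weight $\bU_j\bA_j$ depends on the observation that it multiplies. Moreover, a few iterations over a wrong link suffice to mix two clusters, so the status is not a continuous function of the path of $\bZ^\mu$.

In the rescaled coordinates we denote the faces by $F^\mu_\lambda\subset\cV$ and their union by $F^\mu$. Each face lies in a hyperplane (IA) or is a round cylinder (PIA). Let $g_\lambda^\mu$ be the signed distance to that hypersurface. The steps of $\bZ^\mu$ have norm at most $b\sqrt\mu$, where $b=\sqrt{2S}$. Hence a switch at time $j$ with label $\lambda$ places both $\bZ^\mu(j-1)$ and $\bZ^\mu(j)$ in the \emph{layer} $\{|g^\mu_\lambda|\le b\sqrt\mu\}$.

\section{Statistical Characterization: Separated Clusters}
\label{sec:far}

Let $\Delta$ be the distance from $q$ to the nearest face in the original coordinates, let $\rho=\max_{k,\ell}\|q_k-q_\ell\|$, and write $A=A_{G(q)}$ and $P=P_{G(q)}$.

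\begin{theorem}\label{th:far}
For both algorithms,
\begin{equation}\label{eq:far}
\E\|\bw-P\bz\|\le C\mu+C(\sqrt\mu+\rho)\,e^{-c\Delta^2/\mu},
\end{equation}
where $C$ and $c$ depend only on $S$, $M$, $H$, $q_{\min}$ and the matrices $A_G$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:far}.
\end{IEEEproof}

As in the experiments of~\cite{MS}, let one parameter $\alpha>0$ control the separation:
\begin{equation}\label{eq:family}
q=\one p+\alpha\theta,\qquad p_h=p+\alpha\eta_h\ \ \text{(IA)},\qquad \delta=\alpha r\ \ \text{(PIA)}.
\end{equation}
For IA, the $\eta_h$ are distinct and each $\theta_k$ is one of them. For PIA, $r>0$ is smaller than every nonzero $\|\theta_k-\theta_\ell\|$. Then $A$ is the matrix of perfect clustering. We let $\alpha=\alpha(\mu)$ converge, possibly to zero, with all PMFs bounded away from zero. Let $\Lambda_k$ be the limiting covariance of $\bd_k(i)$, and put
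\begin{equation}\label{eq:beta}
\beta_k=\tfrac12\sum_{\ell}[P]_{k\ell}^2 .
\end{equation}
Since $A^n\to P$, this is the factor $\beta_k(A)$ of~\cite[Th.~1]{MS}, written with Perron weights as in the single-task theory~\cite{ASL}.

\begin{corollary}\label{cor:sharp}
In the model~\eqref{eq:family}, suppose that agent $k$ is linked to another agent of its cluster. Then
\begin{equation}\label{eq:clt}
\frac{\bw_k-q_k}{\sqrt\mu}\Rightarrow\mathcal N(0,\beta_k\Lambda_k)\qquad\text{if, and only if,}\qquad \frac{\alpha^2}{\mu}\to\infty .
\end{equation}
The ``if'' part holds for every agent. When $\alpha^2/\mu$ stays bounded, no subsequential limit is Gaussian with covariance $\beta\Lambda_k$ and $\beta<1/2$, whatever its mean.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:far}.
\end{IEEEproof}

For constant $\alpha$, this is the conclusion of~\cite[Th.~1]{MS} without its assumption. No factor $\log(1/\mu)$ is needed in~\eqref{eq:clt}, although a union bound over the $1/\mu$ relevant iterations would require one. The last statement shows that tuning the variance-reduction factor, as tried in~\cite[Sec.~VII]{MS}, cannot give the exact law for close clusters.

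\section{Statistical Characterization: Close Clusters}
\label{sec:near}

\subsection{Problem Formulation}

Fix a positive PMF $p$ and assume that, as $\mu\to0$,
\begin{equation}\label{eq:crit}
\frac{q-\one p}{\sqrt\mu}\to\theta,\qquad \frac{p_h-p}{\sqrt\mu}\to\eta_h\ \text{ with distinct $\eta_h$ (IA)},\qquad \frac{\delta}{\sqrt\mu}\to r>0\ \text{ (PIA)}.
\end{equation}
This is the scale on which error probabilities have nontrivial limits. The performance curves of~\cite[Sec.~VII]{MS} have $\mu=0.05$ and $\alpha\le1/3$, so that $\alpha/\sqrt\mu<1.5$ throughout.

Let $\bX$ be a two-sided Brownian motion in $\cV$ with drift $\theta$ and independent rows of covariance $\operatorname{diag}(p)-p^Tp$. By Donsker's theorem, the partial sums of $\bxi$ and the path $\bZ^\mu(\lfloor t/\mu\rfloor)$ converge jointly to $\bX$ and to the stationary Ornstein-Uhlenbeck (OU) process
\[
\bZ(t)=\int_{-\infty}^t e^{s-t}\,d\bX(s).
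\]
We write $\varphi_s(y,\cdot)$ for its transition density and $\varphi_\infty$ for its stationary density.

The clustering rule converges as well. For IA, locally uniformly in $y$,
\begin{equation}\label{eq:score}
\mu^{-1}\big\langle p+\sqrt\mu\,y_k,\ \log(p_h/p)\big\rangle\to\langle y_k,\eta_h\rangle_p-\tfrac12\|\eta_h\|_p^2,
\end{equation}
so the limiting local decision minimizes $\|y_k-\eta_h\|_p$. For PIA the limiting threshold is $r$. Let $F_\lambda$, $F$ and $g_\lambda$ be the faces, their union and the signed distances of the limiting rule. For $y\notin F$, let $P(y)=P_G$, where $G$ is the graph that this rule selects.

A point of $F$ is \emph{regular} if it lies on only one face. The other points lie in finitely many smooth manifolds of codimension two. Indeed, faces of different agents (IA) or links (PIA) have linearly independent normals, and three distinct $\eta_h$ equidistant from a point are not collinear. A nondegenerate Brownian motion does not hit such manifolds. By Girsanov's theorem, $\bZ$ therefore meets $F$ only at regular points, almost surely.

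\subsection{Construction of the Limit}

\subsubsection{Behavior at a Face}
Let $y\in F_\lambda$ be regular, let $\nu=\nabla g_\lambda(y)$, and let $A^+$ and $A^-$ be the matrices used near $y$ where $g_\lambda>0$ and $g_\lambda<0$. Put $A[x]=A^+$ for $x>0$ and $A[x]=A^-$ otherwise. Let $\be(1),\be(2),\dots$ be IID, with the law of $\bd(i)-\one p$ under $q=\one p$. The distance to the face, in units of $\sqrt\mu$, will behave like the zero-mean walk
\[
\bx_n=x+\langle\nu,\be(1)+\dots+\be(n)\rangle .
\]
Lemma~\ref{lem:Q} shows that the following limit exists almost surely:
\begin{equation}\label{eq:Q}
\bQ(y,x)=\lim_{n\to\infty}A[\bx_n]\cdots A[\bx_1]A[\bx_0].
\end{equation}
It describes the consensus reached while the links flicker. With $\bar Q(y,x)=\E\bQ(y,x)$, define the bounded $\cV$-valued function
\begin{equation}\label{eq:psi}
\psi(y)=\int_{-b}^{b}\E\Big[\bar Q(y,\bx_1)\big(A[x]-A[\bx_1]\big)\be(1)\Big]dx .
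\end{equation}

\subsubsection{Boundary Drift}
Let $\sigma$ denote surface measure, and let $\bL$ be the local time of $\bZ$ on $F$, normalized by
\begin{equation}\label{eq:L}
\E_y\int_0^t f(\bZ(s))\,d\bL(s)=\int_0^t\!\!\int_F f(y')\varphi_s(y,y')\,\sigma(dy')\,ds .
\end{equation}
On $F_\lambda$, $d\bL$ is the semimartingale local time of $g_\lambda(\bZ)$ at zero~\cite[Ch.~VI]{RY}, divided by the variance of $\langle\nu,\be(1)\rangle$. Set
\[
d\bY=d\bX+\psi(\bZ)\,d\bL .
\]

\subsubsection{Marks}
Suppose that an excursion of $\bZ$ away from $F$ ends at time $t$ at the point $y$, arriving from the negative side. Let $\bze$ be the first positive value of the walk $\bx_n$ started at zero. Attach to $t$ the \emph{mark} $\bQ_t=\bQ(y,\bo)$, where $\bo$ is independent of the steps in~\eqref{eq:Q} and has the overshoot density
\begin{equation}\label{eq:over}
\P\{\bze\ge x\}/\E\bze,\qquad x>0 .
\end{equation}
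Arrivals from the positive side are treated symmetrically. Given $\bZ$, the marks are independent.

For $s<0$ with $\bZ(s)\notin F$, let $\bt_1$ be the first visit to $F$ after $s$. Let $\bt_{m+1}$ be the first visit after $\bt_m$ to a face other than the one containing $\bZ(\bt_m)$. Each of these times ends an excursion. They cannot accumulate, because $\bZ$ visits only regular points. If $\bt_1,\dots,\bt_n$ are those before time zero, with $n=0$ allowed, set
\begin{equation}\label{eq:Phi}
\bPhi(s)=\bQ_{\bt_n}\cdots\bQ_{\bt_1}P(\bZ(s)).
\end{equation}

\subsection{The Limit Law}

\begin{theorem}\label{th:near}
Under~\eqref{eq:crit}, for both algorithms, every network and every choice of the matrices $A_G$, the backward integral
\begin{equation}\label{eq:W}
\bW=\int_{-\infty}^0e^s\,\bPhi(s)\,\overleftarrow{d}\bY(s)\triangleq\lim_{\tau\to0}\sum_{m<0}e^{m\tau}\bPhi(m\tau)\big[\bY(m\tau)-\bY((m-1)\tau)\big]
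\end{equation}
exists as a limit in $L^1$, and
\[
\Big(\frac{\bz-\one p}{\sqrt\mu},\ \frac{\bw-\one p}{\sqrt\mu}\Big)\Rightarrow(\bZ(0),\bW)\qquad\text{as }\mu\to0 .
\]
Each row $\bW_k$ has a density on the space of zero-sum vectors.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:near}.
\end{IEEEproof}

\begin{corollary}\label{cor:err}
Assume~\eqref{eq:crit} and let $k$ be any agent. For IA with $q_k=p_{h^\star}$, the steady-state error probability tends to $\P\{\arg\min_h\|\bW_k-\eta_h\|_p\ne h^\star\}$. For PIA with $p_0=p$ and $\gamma/\mu\to\bar\gamma$, the alarm probability tends to $\P\{\|\bW_k\|_p^2>2\bar\gamma\}$.
\end{corollary}
\begin{IEEEproof}
Use~\eqref{eq:score} and the locally uniform limit $\mu^{-1}D(p+\sqrt\mu\,u\|p)\to\|u\|_p^2/2$. The boundaries of the limiting decision regions have probability zero because $\bW_k$ has a density.
\end{IEEEproof}

The limit simplifies when all the $A_G$ are doubly stochastic, as with Metropolis weights. Then $\bQ(y,x)$ is doubly stochastic, and by Lemma~\ref{lem:Q} it is the plain average over each component of the union of the two graphs. Thus the marks are deterministic, $\bQ A^+=\bQ A^-$, and $\psi=0$.

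\section{Examples}
\label{sec:ex}

\subsection{Two Agents on a Border}

Simulations in~\cite{MS} indicate that a border agent can do worse than it would alone. Theorem~\ref{th:near} yields a proof in the simplest network.

\begin{corollary}
Consider IA under~\eqref{eq:crit} with two linked agents, $H=2$, $q_1=p_1$, $q_2=p_2$, and the uniform rule with $a_1=a_2$. The limiting error probability of each agent is strictly larger than that of its local decision.
\end{corollary}
\begin{IEEEproof}
Let $m=\|\eta_1-\eta_2\|_p/2$ and $u=(\eta_1-\eta_2)/(2m)$. By reversibility, $\bv_k(t)=\langle\bZ_k(-t)-(\eta_1+\eta_2)/2,u\rangle_p$, $k=1,2$, are independent stationary OU processes with unit diffusion coefficient and means $m$ and $-m$. Let $\bt$ be the first zero of $\bv_1\bv_2$ after time zero, and let $\bv=\bv_1-\bv_2$. Here $\psi=0$ and every mark equals $Q=\one\one^T/2$.

If $\bv_1(0)\bv_2(0)>0$, then $\bPhi\equiv Q$, and the final and local decisions agree. Otherwise $\bPhi=I$ on $(-\bt,0)$ and $\bPhi=Q$ earlier, so agent~1 decides by the sign of $\bv_1(0)-e^{-\bt}\bv(\bt)/2$. Cooperation spoils a correct decision on the event
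\[
\mathcal E=\{\bv_2(0)<0<\bv_1(0)<e^{-\bt}\bv(\bt)/2\},
\]
which has positive probability. It repairs a wrong decision when $(-\bv_1,-\bv_2)$ satisfies the same condition. By Girsanov's theorem, the likelihood ratio between the laws of $(\bv_1,\bv_2)$ and $(-\bv_1,-\bv_2)$ up to time $\bt$ is $\exp\{2m[\bv(0)+\bv(\bt)+\int_0^{\bt}\bv(t)dt]\}$. This exceeds one on $\mathcal E$, where $\bv>0$ on $[0,\bt]$. Spoiling is therefore more likely than repairing. Agent~2 is symmetric.
\end{IEEEproof}

\subsection{Three Agents with the Uniform Rule}

Random marks and a nonzero drift do occur for the weights $a_k=1/2$ used in~\cite{MS}. Take IA on the path 1--2--3, with $M=H=2$ and $p=[\frac12,\frac12]$. Let agents 1 and 2 choose the hypothesis that favors letter~1, and let agent 3 be on its face, agreeing with them on the positive side. Then
\[
A^+=\begin{bmatrix}1/2&1/2&0\\1/4&1/2&1/4\\0&1/2&1/2\end{bmatrix},\qquad
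A^-=\begin{bmatrix}1/2&1/2&0\\1/2&1/2&0\\0&0&1\end{bmatrix},
\]
and the walk has steps $\pm1/\sqrt2$. All rows of $\bar Q(y,x)$ equal a vector $u_n$ that depends only on $n=\lceil\sqrt2x\rceil$. We have $u_0=u_1A^-$ and $u_n=\frac12(u_{n-1}+u_{n+1})A^+$ for $n\ge1$. Diagonalizing $A^+$ gives the bounded solution
\[
u_n=[\tfrac14,\tfrac12,\tfrac14]+c_1(2-\sqrt3)^{n-1}[1,0,-1]\quad(n\geq1),\qquad c_1=\frac1{20+16\sqrt3}.
\]
By~\eqref{eq:psi}, every row of $\psi(y)$ equals
\[
\frac{(u_0+u_1)[0,-\frac14,\frac12]^T}{4\sqrt2}\,[1,-1]=\frac{1-36c_1}{128\sqrt2}\,[1,-1]\ne0 .
\]
For arrival from the negative side, the mark gives agent 3 a weight with mean $1/4-c_1$. That weight is arbitrarily close to $1/4$ when the first positive sojourn is long, so it is not deterministic.

\section{Conclusion}
\label{sec:end}

The Gaussian characterization of~\cite{MS} survives clustering errors exactly when the separation between the models is large compared with $\sqrt\mu$. At separations of order $\sqrt\mu$ it is replaced by~\eqref{eq:W}, which determines the limiting performance of interior and border agents alike.

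The limit is given as a stochastic representation, and its error probabilities will in general have to be evaluated numerically. We have not obtained a convergence rate in Theorem~\ref{th:near}, nor the limit law for separations much smaller than $\sqrt\mu$. These questions, and the use of~\eqref{eq:W} to choose $\delta$ and the weights, remain open.

\appendices

\section{Auxiliary Results}
\label{app:aux}

\begin{lemma}\label{lem:ss}
For fixed $\mu$ and any initial condition, the iterates~\eqref{eq:alg} converge in distribution to~\eqref{eq:ss}.
\end{lemma}
\begin{IEEEproof}
We first show that the stationary $\bz$ almost surely lies on no face. By L\'evy's theorem, a convergent series of independent discrete variables has no atoms if the product of their largest atoms is zero. Hence hyperplanes are null for $\bz$ and for $\bz_k-\bz_\ell$, which settles IA.

Two distinct spheres meet within a hyperplane. So if some sphere had positive mass for $\bz_k-\bz_\ell$, the largest mass would be attained, by finitely many spheres. Take one of these with the largest radius. By~\eqref{eq:z} and stationarity, its mass is an average of the masses of strictly larger spheres, a contradiction.

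The iterate~\eqref{eq:z} differs from its stationary version by $O((1-\mu)^i)$, and $G$ is locally constant off the faces. For each $n$, the last $n$ combination matrices thus agree with the stationary ones with probability tending to one. Older terms contribute $O((1-\mu)^n)$.
\end{IEEEproof}

Below, $\P_y$ and $\E_y$ refer to a process started at $y$, and $\bZ^\mu(\infty)$ has the stationary law.

\begin{lemma}\label{lem:layer}
For all $y$, $\lambda$, $1\le n\le\infty$ and $a,R\ge0$,
\[
\P_y\big\{|g^\mu_\lambda(\bZ^\mu(n))|\le a\sqrt\mu,\ \|\bZ^\mu(n)-\E_y\bZ^\mu(n)\|\ge R\big\}\le C(1+a)(n^{-1/2}+\sqrt\mu)\,e^{-cR^2}.
\]
\end{lemma}
\begin{IEEEproof}
We use two facts in fixed dimension. A sum of independent centered vectors with total covariance $I$ differs from the standard Gaussian, on any convex set, by at most $C$ times the sum of the third absolute moments~\cite{Bentkus}. Also, the standard Gaussian measure of the $\epsilon$-neighborhood of the boundary of a convex set is at most $C\epsilon$~\cite{Ball,Bentkus}.

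The case $n=1$ is immediate. For $n\ge2$, split the centered sum $\bZ^\mu(n)-\E_y\bZ^\mu(n)$ into its even and odd terms. One of the two parts must have norm at least $R/2$, which has probability at most $Ce^{-cR^2}$ by Hoeffding's inequality. Condition on that part. The other has summands bounded by $C\sqrt\mu$ and covariance eigenvalues on $\cV$ of order $v=\min(n\mu,1)$. The set $\{|g_\lambda^\mu|\le a\sqrt\mu\}$ is a difference of two nested convex sets. By the two facts, its conditional probability is at most $C(1+a)\sqrt{\mu/v}$.
\end{IEEEproof}

The next lemma controls weights that depend on the data they multiply. Let $\cB_j$ be the $\sigma$-field generated by $\bz(j),\bd(j+1),\bd(j+2),\dots$ Then $\cB_j\subset\cB_{j-1}$, and $\bU_j\bA_j$ is $\cB_j$-measurable.

\begin{lemma}\label{lem:back}
For $j\le0$, let $\bu_j$ be a $\cB_j$-measurable $S\times S$ matrix with $\E\|\bu_j\|^2\le\epsilon_j^2$. Then
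\[
\E\Big\|\sum_j\bu_j\bxi(j)\Big\|\le C\Big(\mu\sum_j\epsilon_j^2\Big)^{1/2}+C\big(\mu+\sqrt\mu\,\|q-\one p\|\big)\sum_j\epsilon_j .
\]
\end{lemma}
\begin{IEEEproof}
Run~\eqref{eq:z} from an independent nondegenerate Gaussian $\tilde\bz(0)$ on $q+\cV$. With $N=\dim\cV$ and $\mathsf h$ denoting differential entropy, the mutual information satisfies
\[
I(\bd(i);\tilde\bz(i))=\mathsf h(\tilde\bz(i))-\mathsf h(\tilde\bz(i-1))-N\log(1-\mu).
\]
The entropies are finite, and they are bounded above because the second moments are bounded. Averaging over $i$ gives $\liminf_iI(\bd(i);\tilde\bz(i))\le2N\mu$. Mutual information is lower semicontinuous under weak convergence, so $I(\bd(j);\bz(j))\le2N\mu$. Pinsker's inequality then gives $\E\|\E[\bd(j)|\bz(j)]-q\|^2\le C\mu$.

Later data are independent of $(\bd(j),\bz(j))$. Hence $\bar\bxi(j)=\E[\bxi(j)|\cB_j]$ has $L^2$ norm at most $C\mu+\sqrt\mu\|q-\one p\|$. The Cauchy-Schwarz inequality bounds $\E\|\sum_j\bu_j\bar\bxi(j)\|$ by the second term of the claim. The variable $\bu_j(\bxi(j)-\bar\bxi(j))$ is $\cB_{j-1}$-measurable and has zero mean given $\cB_j$. These variables are therefore orthogonal, with second moments at most $C\mu\epsilon_j^2$, which gives the first term.
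\end{IEEEproof}

\begin{lemma}\label{lem:Q}
The limit $\bQ$ in~\eqref{eq:Q} exists almost surely. Its rows agree within each component of the union of the graphs of $A^+$ and $A^-$. If $R$ is a product of the matrices $A^\pm$, or a limit of such products, then for every matrix $B$
\begin{equation}\label{eq:absorb}
R\bQ=\bQ,\qquad\|RB-\bQ\|\le\sqrt S\,\|B-\bQ\|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The entries of $A_G^n$ on the diagonal and on the links of $G$ are positive and have positive limits. They are thus at least some $c>0$ for all $n\ge1$. The product over $2S$ successive sojourns of the walk on the two half-lines then has all entries at least $c^{2S}$ within each component of the union graph. The convex hull of the rows indexed by a component never grows with $n$, and each such product contracts its diameter by a fixed factor. The walk changes sign infinitely often, so the hull shrinks to a point. This gives $A^\pm\bQ=\bQ$ and $RB-\bQ=R(B-\bQ)$.
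\end{IEEEproof}

\section{Proofs of Theorem~\ref{th:far} and Corollary~\ref{cor:sharp}}
\label{app:far}

\subsection{Proof of Theorem~\ref{th:far}}
Take $p=q_1$, so that $\|q-\one p\|\le\sqrt S\rho$. For $i\le n$, the process $(1-\mu)^{n-i}(\bz(i)-q)$ is a martingale in $i$ whose squared increment bounds sum to at most $C\mu$. The prefactor is at least $1/4$ when $n-i\le1/\mu$. The maximal Azuma-Hoeffding inequality, applied on windows of that length, gives
\[
\P\Big\{\max_{j\le i\le0}\|\bz(i)-q\|\ge\Delta\Big\}\le C(1+\mu|j|)\,e^{-c\Delta^2/\mu}.
\]
Outside this event, $\bu_j=(1-\mu)^{|j|}(\bU_j\bA_j-A^{|j|+1})$ vanishes. By Lemma~\ref{lem:back}, the first sum in~\eqref{eq:split} is within $C(1+\rho/\sqrt\mu)e^{-c\Delta^2/\mu}$, in $L^1$, of $\sum_j(1-\mu)^{|j|}A^{|j|+1}\bxi(j)$. The latter is within $C\sqrt\mu$ of $P\bZ^\mu(0)$, because $\sum_n\|A^n-P\|<\infty$.

At a switch, both $\bz(j-1)$ and $\bz(j)$ lie in a layer after rescaling, and one of them is at distance at least $\Delta$ from $q$. Lemma~\ref{lem:layer} with $n=\infty$ yields
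\begin{equation}\label{eq:switch}
\E\|(\bA_{j-1}-\bA_j)\bxi(j)\|\le C\mu\,e^{-c\Delta^2/\mu}.
\end{equation}
The second sum in~\eqref{eq:split} thus has mean norm at most $Ce^{-c\Delta^2/\mu}$. Multiplying by $\sqrt\mu$ proves~\eqref{eq:far}.

\subsection{Proof of Corollary~\ref{cor:sharp}}
We have $\rho\le C\alpha$ and $\Delta\ge c\alpha$. For PIA the latter is immediate. For IA it follows from $D(p_h\|p_{h'})\ge c\alpha^2$ and $\|\log(p_h/p_{h'})\|\le C\alpha$. If $\alpha^2/\mu\to\infty$, the right side of~\eqref{eq:far} is $o(\sqrt\mu)$. The rows of $(\bz-q)/\sqrt\mu$ are independent and converge to $\mathcal N(0,\Lambda_\ell/2)$ by Lindeberg's theorem. Row $k$ of $P$ is supported on the cluster of $k$, and the Gaussian limit follows.

Otherwise, pass to a subsequence with $\alpha/\sqrt\mu\to\bar\alpha<\infty$. Then $\bZ^\mu$ converges to the OU process of Sec.~\ref{sec:near} with $\bar\alpha\theta$ in place of $\theta$, and $\bW^\mu$ is bounded in $L^1$ by Theorem~\ref{th:far}. Choose a zero-sum row $u$ with $\|u\|_p=1$ and, for IA, with distinct values $\langle u,\eta_h\rangle_p$. For $x\ge0$, let $y(x)$ have row $k$ equal to $(R+x)u$ and all other rows equal to $-Ru$. The IA scores in~\eqref{eq:score}, normalized by $\alpha\sqrt\mu$ instead of $\mu$, tend to $\langle y_\ell,\eta_h\rangle_p-\bar\alpha\|\eta_h\|_p^2/2$. For either algorithm we can thus fix $R$ so that, for every $x$ and all small $\mu$, agent $k$ has no active link within distance 2 of the segment $y([0,x])$.

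Fix $T>0$ and put $i=\lfloor-T/\mu\rfloor$. For a large constant $C$, the event $\{\|\bZ^\mu(i)-y(0)\|<1,\ \|\bW^\mu(i)\|\le C\}$ has probability bounded away from zero. From any such point, the OU process stays within distance less than 2 of $y(0)$ for a time $T$ with probability at least $c_T>0$. Shift its row $k$ by $\phi(t)u$, where $\phi(t)=x\sinh t/\sinh T$. The Cameron-Martin cost of this shift is
\[
\frac12\int_0^T(\phi'+\phi)^2dt=\frac{x^2}{1-e^{-2T}}.
\]
By the Cameron-Martin formula and Jensen's inequality, the process stays within distance less than 2 of $y(\phi(t))$ with probability at least $\exp\{-x^2/(1-e^{-2T})-C_T(1+x)\}$.

When $\bZ^\mu$ follows this tube from time $i$, agent $k$ is isolated, so $\bW^\mu_k-\bZ^\mu_k$ only contracts. Hence $\langle\bW_k^\mu,u\rangle_p\ge x-C$. Since $T$ is arbitrary, every subsequential limit $\bW_k$ satisfies
\[
\liminf_{x\to\infty}x^{-2}\log\P\{\langle\bW_k,u\rangle_p\ge x\}\ge-1 .
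\]
For a Gaussian with covariance $\beta\Lambda_k$ the left side equals $-1/(2\beta)$, which forces $\beta\ge1/2$. Centering at $q_k$ instead of $p$ changes only the mean. Finally, $\beta_k<1/2$ when row $k$ of $P$ has at least two positive entries.

\section{Proof of Theorem~\ref{th:near}}
\label{app:near}

Assume~\eqref{eq:crit}, put $K=\lceil\mu^{-1/4}\rceil$, and define
\[
\bchi(j)=\bA_{j+K-1}\cdots\bA_j(\bA_{j-1}-\bA_j)\bxi(j).
\]
We show that sums of $\bchi$ converge to the boundary drift and that $\bU$ converges to $\bPhi$. The two limits are then inserted into~\eqref{eq:split}.

\subsection{Behavior Near a Face}

We begin with two observations. First, suppose that a continuous path on a compact interval meets only one face. Along it, only one link (PIA) or one choice between two hypotheses (IA) can change. By compactness, the same holds for all nearby paths under the rule with small $\mu$. Such paths use a single pair $A^\pm$.

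Second, let $y\in F_\lambda$ be regular. Call $x$ \emph{admissible} if no sequence of possible steps, including the empty one, takes the walk from $x$ to zero. All but countably many $x$ are admissible. Start $\bZ^\mu$ at $y^\mu\to y$, with $g_\lambda^\mu(y^\mu)/\sqrt\mu\to x$ admissible. Since $q\to\one p$, we may couple the data so that, for each fixed $j$, $\bd(j)-\one p=\be(j)$ for all small $\mu$. Taylor's formula gives $g^\mu_\lambda(\bZ^\mu(j))/\sqrt\mu\to\bx_j\ne0$, so eventually $\bA_j=A[\bx_j]$. In $2K$ steps the chain moves by $o(1)$ and uses only $A^\pm$. By~\eqref{eq:absorb}, for each fixed $j$,
\begin{equation}\label{eq:local}
\bA_{j+K-1}\cdots\bA_j\to\lim_{n\to\infty}A[\bx_n]\cdots A[\bx_j]\qquad\text{almost surely}.
\end{equation}

\begin{lemma}\label{lem:llt}
Start $\bZ^\mu$ at $y^\mu\to y$, and let $n\mu\to s\in(0,\infty]$. Let $\bom$ be an independent standard Gaussian on $\cV$.
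\begin{enumerate}
\item[(i)] For each $\kappa>0$, the density of $\bZ^\mu(n)+\kappa\sqrt\mu\,\bom$ converges uniformly to $\varphi_s(y,\cdot)$.
\item[(ii)] The law of $(\bZ^\mu(n),g^\mu_\lambda(\bZ^\mu(n))/\sqrt\mu)$, restricted to $\cV\times[-b,b]$ and divided by $\sqrt\mu$, converges weakly to $\varphi_s(y,y')\sigma(dy')dx$ on $\{g_\lambda=0\}\times[-b,b]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Let $\phi$ be the characteristic function of $\bZ^\mu(n)$. For $u\in\cV$, choose an agent and two letters with $t\triangleq\sqrt\mu\,|u_k(a)-u_k(a')|\ge c\sqrt\mu\|u\|$. The squared modulus of the characteristic function of $\bd_k$ at $v$ is $1-\sum_{a,a'}q_k(a)q_k(a')[1-\cos(v(a)-v(a'))]$. For fixed $s_0\in(0,s)$, it follows that
\[
|\phi(u)|\le\exp\Big\{-c\sum_{0\le j<s_0/\mu}\big[1-\cos(t(1-\mu)^j)\big]\Big\}.
\]
For $t\le1$ the sum is at least $ct^2/\mu$. For $1\le t\le2/\sqrt\mu$, the sum times $\mu$ equals $\int_0^{s_0}[1-\cos(te^{-v})]dv+O(\sqrt\mu)$. This integral is continuous and positive for $t\ge1$ and tends to $s_0$ as $t\to\infty$, so it is bounded below. Therefore $|\phi(u)|\le\exp\{-c\min(\|u\|^2,\|u\|)\}$ for $\|u\|\le1/\mu$. For larger $u$, the Gaussian factor $e^{-\kappa^2\mu\|u\|^2/2}$ is at most $e^{-\kappa^2\|u\|/2}$. The central limit theorem, dominated convergence and Fourier inversion give (i).

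(ii) Let $f$ be Lipschitz with compact support in $\cV\times\mathbb R$. For the smoothed variable, (i) and the coarea formula give the claimed limit for the integral of $f$. Removing the smoothing changes $f$ by at most $C\kappa\|\bom\|$, and only when $|g^\mu_\lambda(\bZ^\mu(n))|\le(C+\kappa\|\bom\|)\sqrt\mu$. By Lemma~\ref{lem:layer}, the normalized integral changes by $O(\kappa)$. Letting $\kappa\to0$ gives vague convergence. Lemma~\ref{lem:layer} also gives tightness, and the limit does not charge $x=\pm b$.
\end{IEEEproof}

We use (ii) together with the following consequence of Skorokhod's representation. If finite measures $m^\mu$ converge weakly to $m$, and the functions $f^\mu$ are uniformly bounded, then
\begin{equation}\label{eq:fatou}
\limsup_{\mu\to0}\int f^\mu\,dm^\mu\le\int\limsup_{\mu\to0,\ v'\to v}f^\mu(v')\ m(dv).
\end{equation}
Applied to $\pm f^\mu$, this gives convergence of the integrals when the inner limit exists almost everywhere.

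\subsection{The Boundary Drift}

\begin{lemma}\label{lem:drift}
For $s<t$, jointly with the path of $\bZ^\mu$, we have $\sum_{s/\mu<j\le t/\mu}\bchi(j)\Rightarrow\int_s^t\psi(\bZ)\,d\bL$.
\end{lemma}
\begin{IEEEproof}
Split $\bchi(j)/\sqrt\mu$ according to the label $\lambda$ of the switch. The conditional mean of each part is a bounded function of $\bZ^\mu(j-1)$ that vanishes outside the corresponding layer. Let its argument tend to $y'$, with $g_\lambda^\mu/\sqrt\mu$ tending to $x$. If $y'\notin F_\lambda$, the function is eventually zero. If $y'\in F_\lambda$ is regular and $x$ is admissible, it tends to the integrand of~\eqref{eq:psi}, by~\eqref{eq:local}. These cases cover almost every $(y',x)$. For $y^\mu\to y$ and $j\mu\to v>0$, Lemma~\ref{lem:llt} and~\eqref{eq:fatou} give
\[
\mu^{-1}\E_{y^\mu}\bchi(j)\to\int_F\psi(y')\varphi_v(y,y')\sigma(dy').
\]
By Lemma~\ref{lem:layer}, the left side has norm at most $C(1+(j\mu)^{-1/2})$. Dominated convergence and~\eqref{eq:L} show that, when $n\mu\to\epsilon$,
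\begin{equation}\label{eq:mean}
\E_{y^\mu}\sum_{j=1}^n\bchi(j)\to f_\epsilon(y)\triangleq\E_y\int_0^\epsilon\psi(\bZ)\,d\bL .
\end{equation}

Divide $[s,t]$ into blocks of length $\epsilon\le1$, with left ends $s_m$. By Lemma~\ref{lem:layer} and the Markov property, the number of visits of the stationary chain to the layers during one block has second moment at most
\[
C\,\frac\epsilon\mu\,\sqrt\mu\,\Big(1+\sum_{n\le\epsilon/\mu+1}(n^{-1/2}+\sqrt\mu)\Big)\le\frac{C\epsilon^{3/2}}{\mu}
\]
for $\mu\le\epsilon$. The sum of $\bchi$ over a block thus has second moment at most $C\epsilon^{3/2}$. Subtract its conditional mean given the past at the start of the block. Since $K\mu\to0$, the differences are orthogonal among the even blocks and among the odd blocks. Their total has second moment at most $C(t-s)\sqrt\epsilon$. By~\eqref{eq:mean}, the sum of the conditional means converges, jointly with the path, to $\sum_mf_\epsilon(\bZ(s_m))$.

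The same estimate holds in the limit. By~\eqref{eq:L}, the increment of $\bL$ over a block has mean at most $C\epsilon$ in stationarity and at most $C\sqrt\epsilon$ from any starting point. By the Markov property its second moment is at most $C\epsilon^{3/2}$. Hence $\sum_mf_\epsilon(\bZ(s_m))\to\int_s^t\psi(\bZ)d\bL$ in $L^2$. Letting $\epsilon\to0$ concludes the proof.
\end{IEEEproof}

\subsection{The Marks}

Consider a time interval $[0,t]$. Let $\bT^\mu$ be the product $\bA_{\lfloor t/\mu\rfloor-1}\cdots\bA_0$, truncated so that it keeps at most $K$ factors from the first switch onward. Let $\bt$ be the first visit of $\bZ$ to $F$. Put $\bT=\bQ_{\bt}P(\bZ(0))$ if $\bt<t$, and $\bT=P(\bZ(0))$ otherwise.

\begin{lemma}\label{lem:one}
If $\bZ^\mu$ starts at $y^\mu\to y\notin F$, then $(\bZ^\mu,\bT^\mu)\Rightarrow(\bZ,\bT)$, where $\bZ$ starts at $y$.
\end{lemma}
\begin{IEEEproof}
Almost surely $\bt\ne t$. On $\{\bt>t\}$ the claim follows from $A_G^n\to P_G$. Fix a small $s>0$ and put $n=\lfloor s/\mu\rfloor$. Up to errors that vanish with $s$, we may ignore the path on $[0,s]$ and assume that no switch occurs there. It remains to treat $s<\bt<t$.

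\emph{Randomizing the position.} Fix a large $\kappa$. By Scheff\'e's lemma, Lemma~\ref{lem:llt}(i) holds in total variation. By a diagonal argument, it also holds in total variation for some $\kappa_\mu\to0$. A maximal coupling of the two smoothed laws gives a copy $\tilde\bZ^\mu(n)$ of $\bZ^\mu(n)$, and a standard Gaussian $\bom$ independent of that copy, such that
\begin{equation}\label{eq:shift}
\bZ^\mu(j)=\tilde\bZ^\mu(j)+(1-\mu)^{j-n}\sqrt\mu\,(\kappa\bom+o_\P(1))
\end{equation}
for $j=n$. Drive both chains with the same fresh data. Then~\eqref{eq:shift} holds for all $j\ge n$, and $\bom$ is independent of the whole chain $\tilde\bZ^\mu$.

Let $\bJ\ge n$ be the first time at which $\tilde\bZ^\mu$ is within $\kappa^2\sqrt\mu$ of $F^\mu$. The process $\bZ$ first meets $F$ at a regular point of some face $F_\lambda$. It crosses that face immediately, because $g_\lambda(\bZ)$ has a nondegenerate martingale part. Hence $\mu\bJ\Rightarrow\bt$ jointly with the path. By symmetry, suppose that the arrival is from the negative side. Then $g^\mu_\lambda(\tilde\bZ^\mu(\bJ))/\sqrt\mu$ lies in $[-\kappa^2,-\kappa^2+b]$. Along a subsequence it converges jointly to some $\tilde\bx$, and~\eqref{eq:shift} gives
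\[
g_\lambda^\mu(\bZ^\mu(\bJ))/\sqrt\mu\Rightarrow\bx_0=\tilde\bx+\kappa e^{s-\bt}\langle\nu,\bom\rangle .
\]
Given $(\bZ,\tilde\bx)$, the variable $\bx_0$ is Gaussian, hence almost surely admissible. On $\{\|\bom\|\le\kappa/2\}$, whose probability tends to one with $\kappa$, equation~\eqref{eq:shift} also shows that $\bZ^\mu$ has no switch up to time $\bJ$, except with vanishing probability.

The observations after the stopping time $\bJ$ are independent of the past and of $\bom$. Resampling a fixed number of them moves the path by $O(\sqrt\mu)$. In the joint limit they are therefore IID steps $\be(j)$, independent of $(\bZ,\tilde\bx,\bom)$. By~\eqref{eq:local}, on the event above $\bT^\mu$ converges to $\bQ(\bZ(\bt),\bo)P(y)$. Here $\bo$ is the first positive value of the walk started at $\bx_0$, and $\bQ$ uses the subsequent steps.

\emph{Identifying the overshoot.} Condition on $(\bZ,\tilde\bx)$. Let $f$ be the density of $-\bx_0$, which has mean $\kappa^2+O(1)$ and standard deviation of order $\kappa$. Let $\mathcal U$ be the renewal measure of the ladder height $\bze\le b$, including the atom at zero. On $\{\bx_0<0\}$, the density of $\bo$ at $x>0$ is
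\[
\E\Big[\mathbb I\{\bze\ge x\}\int f(a+\bze-x)\,\mathcal U(da)\Big].
\]
Wald's identity gives $a\le\mathcal U([0,a])\,\E\bze\le a+b$. Integrating by parts, the inner integral equals $\big(\int_{\bze-x}^\infty f+O(\int|f'|)\big)/\E\bze$. As $\kappa\to\infty$ this tends to $1/\E\bze$, uniformly in $\tilde\bx$ and in $0<x\le\bze$. So the conditional law of $\bo$ tends to~\eqref{eq:over} in total variation, uniformly in $\tilde\bx$. Letting $\kappa\to\infty$ and then $s\to0$ identifies every subsequential limit of $(\bZ^\mu,\bT^\mu)$ with $(\bZ,\bT)$.
\end{IEEEproof}

\begin{lemma}\label{lem:marks}
Jointly with the stationary path, and jointly over finitely many $s<0$, we have $\bU_{\lfloor s/\mu\rfloor}\Rightarrow\bPhi(s)$.
\end{lemma}
\begin{IEEEproof}
Take a fine partition ending at zero that contains the given times. Almost surely $\bZ\notin F$ at its points. By Lemma~\ref{lem:one} and the Markov property, the truncated products of all the intervals converge jointly with the path, and their marks are conditionally independent. As the mesh vanishes, the probability that $\bZ$ meets at most one face in each interval tends to one. On that event, \eqref{eq:absorb} shows that the full products have the same limits as the truncated ones.

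Multiply these limits over the intervals after $s$. Each $\bt_m$ in~\eqref{eq:Phi} is the first visit to $F$ in its interval, so $\bQ_{\bt_m}$ is one of the factors. The factors after it and before $\bQ_{\bt_{m+1}}$ (or time zero) are limits of products of the same pair $A^\pm$. They disappear by~\eqref{eq:absorb}. The factors before $\bQ_{\bt_1}$ all equal the idempotent matrix $P(\bZ(s))$. The product is therefore $\bPhi(s)$.
\end{IEEEproof}

\subsection{Completion of the Proof}

Fix $\tau\in(0,1]$, and let $i_m=\lfloor m\tau/\mu\rfloor$ and $I_m=(i_{m-1},i_m]$. Define
\[
\bW^{\mu,\tau}=\sum_{m<0}e^{m\tau}\,\bU_{i_m}\sum_{j\in I_m}\big(\bxi(j)+\bchi(j)\big).
\]
The limits of the sums of $\bxi$ and $\bchi$ are functions of $\bZ$, so they hold jointly with Lemma~\ref{lem:marks}. By~\eqref{eq:switch}, the $m$-th term has mean norm at most $Ce^{m\tau}$. Hence $\bW^{\mu,\tau}$ converges in distribution to the sum $\bW^{\tau}$ in~\eqref{eq:W}, jointly with the path and over finitely many $\tau$. We claim that
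\begin{equation}\label{eq:approx}
\epsilon(\tau)\triangleq\limsup_{\mu\to0}\E\|\bW^\mu-\bW^{\mu,\tau}\|\to0\qquad\text{as }\tau\to0 .
\end{equation}

\emph{First sum in~\eqref{eq:split}.} For $j\in I_m$, put $\bu_j=(1-\mu)^{|j|}\bU_j\bA_j-e^{m\tau}\bU_{i_m}$, omitting the second term when $m=0$. This matrix is $\cB_j$-measurable and bounded by $Ce^{m\tau}$. Let $\pi(\tau)$ be the probability that $\bZ$ meets $F$ during $[0,2\tau]$, which vanishes with $\tau$. Suppose that $m<0$ and that no switch occurs in $I_m\cup I_{m+1}$. Then $\bU_j\bA_j$ and $\bU_{i_m}$ both have the form $\bU_{i_{m+1}}A_G^n$, with the same $G$ and with exponents $n\ge\tau/\mu-1$. They thus differ by $o(1)$, and
\[
\limsup_{\mu\to0}\max_{j\in I_m}\E\|\bu_j\|^2\le Ce^{2m\tau}(\tau^2+\pi(\tau)),\qquad m<0.
\]
Lemma~\ref{lem:back} bounds the contribution to $\epsilon(\tau)$, including that of $I_0$, by $C(\sqrt\tau+\sqrt{\pi(\tau)})$.

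\emph{Second sum in~\eqref{eq:split}.} By~\eqref{eq:switch}, at a cost of $C\tau+o(1)$ we may discard $I_0$ and the last $K$ indices of each block, and replace $(1-\mu)^{|j|}$ by $e^{m\tau}$. For the remaining $j\in I_m$,
\[
\bU_j(\bA_{j-1}-\bA_j)\bxi(j)=\bU_{i_m}\bA_{i_m-1}\cdots\bA_{j+K}\,\bchi(j).
\]
By stationarity, the remaining error is at most a constant times
\begin{equation}\label{eq:rest}
\mu^{-1}\,\E\max_{K<n\le2\tau/\mu}\big\|(\bA_n\cdots\bA_{K+1}-I)\bchi(1)\big\| .
\end{equation}
For regular $y$, let $\pi_y(\tau)$ be the probability that $\bZ$, started at $y$, meets a second face by time $2\tau$. Start the chain as in~\eqref{eq:local}. Then $\bchi(1)/\sqrt\mu$ converges to a matrix fixed by $A^\pm$, and all the factors in~\eqref{eq:rest} equal $A^\pm$ outside an event of probability at most $\pi_y(\tau)+o(1)$. Split by labels as in Lemma~\ref{lem:drift}, and apply Lemma~\ref{lem:llt}(ii) with $n=\infty$ and~\eqref{eq:fatou}. The upper limit of~\eqref{eq:rest} is then at most $C\int_F\pi_y(\tau)\varphi_\infty(y)\sigma(dy)$. This vanishes with $\tau$ by dominated convergence, and~\eqref{eq:approx} is proved.

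Fatou's lemma now gives $\E\|\bW^{\tau}-\bW^{\tau'}\|\le\epsilon(\tau)+\epsilon(\tau')$, so the limit~\eqref{eq:W} exists in $L^1$. The convergence $(\bZ^\mu(0),\bW^\mu)\Rightarrow(\bZ(0),\bW)$ follows from~\eqref{eq:approx} by testing against bounded Lipschitz functions.

\emph{Existence of a density.} If no switch occurs in $I_0$, and $G$ is the graph at time $i=i_{-1}$, then
\[
\bW^\mu=(1-\mu)^{|i|}A_G^{|i|}\bW^\mu(i)+P_G\sum_{j\in I_0}(1-\mu)^{|j|}\bxi(j)+O(\sqrt\mu).
\]
The sum is independent of the tight pair $(G,\bW^\mu(i))$ and converges to a nondegenerate Gaussian on $\cV$. In a subsequential joint limit, $\bW_k$ therefore agrees with a variable that has a density, outside an event of probability at most $\pi(\tau)$. Every Lebesgue-null set thus has probability at most $\pi(\tau)$ under $\bW_k$. Letting $\tau\to0$ completes the proof.

\begin{thebibliography}{99}
\bibitem{MS} S.~Marano and A.~H. Sayed, ``Decision learning and adaptation over multi-task networks,'' arXiv:1912.05967, 2019; \emph{IEEE Trans. Signal Process.}, vol.~69, 2021. Numbering refers to the arXiv version.
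\bibitem{MattaIT} V.~Matta, P.~Braca, S.~Marano, and A.~H. Sayed, ``Diffusion-based adaptive distributed detection: Steady-state performance in the slow adaptation regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{MattaSIPN} V.~Matta, P.~Braca, S.~Marano, and A.~H. Sayed, ``Distributed detection over adaptive networks: Refined asymptotics and the role of connectivity,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~2, 2016.
\bibitem{ASL} V.~Bordignon, V.~Matta, and A.~H. Sayed, ``Adaptive social learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
\bibitem{Carp} M.~Carpentiero, F.~Scala, V.~Matta, and A.~H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.
\bibitem{Bajovic} D.~Bajovi\'c, ``Inaccuracy rates for distributed inference over random networks with applications to social learning,'' arXiv:2208.05236, 2022.
\bibitem{Morral} G.~Morral, P.~Bianchi, and G.~Fort, ``Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks,'' arXiv:1410.6956, 2014.
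\bibitem{LiLeiWu} X.~Li, Q.~Lei, and W.~B. Wu, ``Beyond Gaussian calibration: Local inference in decentralized SGD,'' arXiv:2611.28370, 2026.
\bibitem{ZhaoSayed} X.~Zhao and A.~H. Sayed, ``Distributed clustering and learning over networks,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.
\bibitem{Khawatmi} S.~Khawatmi, A.~H. Sayed, and A.~M. Zoubir, ``Decentralized clustering and linking by networked agents,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.
\bibitem{Leeb} H.~Leeb and B.~M. P\"otscher, ``Model selection and inference: Facts and fiction,'' \emph{Econometric Theory}, vol.~21, 2005.
\bibitem{FPS} H.~F\"ollmer, P.~Protter, and A.~N. Shiryaev, ``Quadratic covariation and an extension of It\^o's formula,'' \emph{Bernoulli}, vol.~1, 1995.
\bibitem{FengHu} D.-J. Feng and H.~Hu, ``Dimension theory of iterated function systems,'' \emph{Comm. Pure Appl. Math.}, vol.~62, 2009.
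\bibitem{Stone} C.~Stone, ``A local limit theorem for nonlattice multi-dimensional distribution functions,'' \emph{Ann. Math. Statist.}, vol.~36, 1965.
\bibitem{Jacod} J.~Jacod, ``Rates of convergence to the local time of a diffusion,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~34, 1998.
\bibitem{Hajri} H.~Hajri, ``Discrete approximation to solution flows of Tanaka SDE related to Walsh Brownian motion,'' arXiv:1101.1724, 2011.
\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd~ed. Springer, 1999.
\bibitem{Bentkus} V.~Bentkus, ``A Lyapunov-type bound in $R^d$,'' \emph{Theory Probab. Appl.}, vol.~49, 2005.
\bibitem{Ball} K.~Ball, ``The reverse isoperimetric problem for Gaussian measure,'' \emph{Discrete Comput. Geom.}, vol.~10, 1993.
\end{thebibliography}
\end{document}
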